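# Saddle points and a gap function for vector quasi-equilibrium problems from a single cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the saddle point and gap function theorems of Mastroeni, Panicucci, Passacantando and Yao for vector quasi-equilibrium problems with a finite-dimensional image space. Under their cone-concavity and Slater-type assumptions, a feasible point fails to be a solution exactly when a certain convex cone fills the image space. Both theorems follow from this fact. The published gap function theorem assumes concavity only at the zeros of the gap function, and an example shows that it is false in that form. We prove it with concavity at the solutions, a condition which, under the published hypotheses, is also necessary.

**Keywords:** Vector quasi-equilibrium problems, image space, saddle point, gap function.

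## 1 Introduction

Equilibrium problems with vector values and a moving feasible set include vector optimization problems and vector quasi-variational inequalities. Let $X$ be a Banach space, $f:X\times X\to\mathbb R^p$ and $g:X\times X\to\mathbb R^m$. Let $C\subseteq\mathbb R^p$ be a convex cone with pointed closure and $D\subseteq\mathbb R^m$ a closed convex cone. Put
$$K^0:=\{x\in X: g(x,x)\in D\}.$$
The vector quasi-equilibrium problem ($VQEP$) asks for a point $x\in K^0$ at which the following system is impossible:
$$-f(x,y)\in C\setminus\{0\},\qquad g(x,y)\in D,\qquad y\in X. \tag{1}$$

Under concavity and Slater-type assumptions, Mastroeni, Panicucci, Passacantando and Yao characterize the solutions by saddle points of a Lagrangian [10, Theorem 3.1] and by the zeros of a gap function [10, Theorem 4.1]. They work with the image space analysis of Giannessi [4, 5], separating an extended image from a cone. Their proof draws on an absorption identity for that cone, a criterion for proper separation, a supporting hyperplane theorem relative to an affine hull, a description of the interior of a dual cone, and a minimax characterization of saddle points. Guu and Li [6] later treated variable orderings by means of quasi interiors. That extension is not considered here.

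The shortest earlier route known to us is the classical one, which combines a Fan–Glicksberg–Hoffman alternative [2] with Slater's argument. One separates two convex sets, determines the signs of the normal vector, shows that certain of its components cannot vanish, and uses this to rule out a solution of (1).

Our proof replaces these steps by one question: does the convex cone $T(x)$ generated by the image and the negative ordering cone fill the space? If it does, concavity produces a solution of (1). If (1) has a solution, either regularity assumption puts a neighbourhood of the origin inside $T(x)$. The multipliers are simply the nonzero vectors of the polar of $T(x)$. Thus no pair of sets is separated and the components of a multiplier are never examined. The only tool is an elementary lemma on cones, which we prove.

The ingredients are not new. Conic hulls of images appear in theorems of the alternative [3] and in recent image space analysis [7]. Conditions for the linear separation of a cone and a set are studied in [11]. Expressing regularity by a cone that fills the space is familiar from Robinson [12] and Zowe and Kurcyusz [14]. The link between separation and saddle points is that of [1, 10]. Our contribution is the reduction of both theorems to Theorem 2.1 below, together with a correction to the statement of [10, Theorem 4.1].

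Section 2 proves the cone criterion. Section 3 derives the saddle point and Kuhn–Tucker conditions. Section 4 deals with the gap function and the correction.

We close this section with the notation. A *convex cone* is a nonempty set closed under addition and under multiplication by positive scalars; it need not contain $0$. For a convex cone $P$ we write
$$P^*:=\{w:\langle w,a\rangle\ge0\ \ \forall a\in P\},\qquad P^\circ:=-P^*.$$
We set
$$n:=p+m,\qquad Q:=cl\,C\times D,\qquad A_x(y):=(-f(x,y),\,g(x,y))\in\mathbb R^n,$$
so that $Q^*=C^*\times D^*$. The following assumptions refer to a given point $x\in X$.

**(H)** For all $y,y'\in X$ and $t\in(0,1)$,
$$A_x(ty+(1-t)y')-tA_x(y)-(1-t)A_x(y')\in Q.$$

**(R1)** $C=\mathbb R^p_+$, and for each $i=1,\dots,p$ there is $y_i\in X$ with $g(x,y_i)\in int\,D$ and $-f_j(x,y_i)>0$ for all $j\ne i$.

**(R2)** $C$ is open and $0\in int\,(g(x,X)-D)$.

In the language of [10], (H) says that $-f(x,\cdot)$ is a $(cl\,C)$-function and $g(x,\cdot)$ is a $D$-function. Assumption (R1), related to a condition of Maeda [8], is the hypothesis of the first case of both theorems of [10]. Their second case assumes that $C$ is open and that
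$$int\,(A_x(X)-Q)\neq\emptyset,\qquad 0\in ri\,(g(x,X)-D). \tag{2}$$
This implies (R2). Indeed, $g(x,X)-D$ is the projection of $A_x(X)-Q$ on $\mathbb R^m$, so it has interior points, and its relative interior is its interior. Note that each of (R1) and (R2) gives $int\,C\ne\emptyset$.

## 2 A cone criterion in the image space

We begin with a classical fact (see [13, §11]), proved by the usual projection argument.

**Lemma 2.1.** *Let $P\subseteq\mathbb R^n$ be a convex cone.*

*i) If $a\notin cl\,P$, then $\langle w,a\rangle>0$ for some $w\in P^\circ$.*

*ii) If $P^\circ=\{0\}$, then $P=\mathbb R^n$.*

*Proof.* i) Let $b$ be a point of $cl\,P$ nearest to $a$ in the Euclidean norm, and let $w:=a-b\neq0$. Comparing $b$ with $b+tz$, for $z\in P$ and small $t>0$, gives $\langle w,z\rangle\le0$. Comparing it with $tb$, for $t$ near $1$, gives $\langle w,b\rangle=0$. Hence $w\in P^\circ$ and $\langle w,a\rangle=\|w\|^2>0$.

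ii) By i), $P$ is dense. It therefore contains a basis of $\mathbb R^n$, and also a vector $b$ whose coordinates in that basis are all negative. Given $a\in\mathbb R^n$, the vector $a-tb$ has positive coordinates for large $t>0$, so it lies in $P$. Thus $a=(a-tb)+tb\in P$. □

For $x\in X$, consider the convex cone
$$T(x):=\Big\{\sum_{k=1}^r t_kA_x(y_k)-q:\ r\ge1,\ t_k>0,\ y_k\in X,\ q\in Q\Big\}.$$
Its polar is
$$T(x)^\circ=\{w\in Q^*:\ \langle w,A_x(y)\rangle\le0\ \ \forall y\in X\}. \tag{3}$$
The inclusion $\supseteq$ is clear. For the other one, test $w\in T(x)^\circ$ on $A_x(y)-tq$ with $q\in Q$, first for $t=0$ and then for $t\to+\infty$.

We call the nonzero elements of (3) the *multipliers* at $x$. By Lemma 2.1 ii),
$$\text{there is a multiplier at }x\iff T(x)\ne\mathbb R^n. \tag{4}$$

**Theorem 2.1.** *Let $x\in X$.*

*1. Assume that (H) holds at $x$ and $int\,C\neq\emptyset$. If $T(x)=\mathbb R^n$, then (1) is possible.*

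*2. Assume that (R1) or (R2) holds at $x$. If (1) is possible, then $T(x)=\mathbb R^n$.*

*Proof.* 1. Take a nonzero $c\in int\,C$ and write $(c,0)=\sum t_kA_x(y_k)-q$ as in the definition of $T(x)$. Put $t:=\sum t_k$ and $z:=t^{-1}\sum t_ky_k$. By (H) and induction on the number of terms,
$$tA_x(z)\in\sum t_kA_x(y_k)+Q\subseteq(c+cl\,C)\times D.$$
The set $c+cl\,C$ lies in $C$ because $c\in int\,C$, and it misses $0$ because $cl\,C$ is pointed. Hence $z$ solves (1).

2. Let $z$ solve (1), and put $c:=-f(x,z)\in C\setminus\{0\}$. Since $T(x)$ is a cone, it suffices to show that it contains a neighbourhood of $0$.

Under (R1), choose $i$ with $c_i>0$ and let $a:=A_x(y_i)+tA_x(z)$ with $t>0$. The last block of $a$ lies in $int\,D+D\subseteq int\,D$. Among the first $p$ coordinates, those with $j\ne i$ are positive, and so is the $i$-th when $t$ is large. For such $t$ we have $a\in int\,Q$, so $a-Q\subseteq T(x)$ is a neighbourhood of $0$.

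Under (R2), we have $T(x)\supseteq A_x(z)-Q\supseteq(c-C)\times\{0\}$, and $c-C$ is a neighbourhood of $0$ in $\mathbb R^p$. Therefore $T(x)\supseteq\mathbb R^p\times\{0\}$. Adding $A_x(X)-Q$, we find that $T(x)$ contains $\mathbb R^p\times(g(x,X)-D)$, which is a neighbourhood of $0$. □

The next two sections only restate the existence of a multiplier.

## 3 Saddle points of the Lagrangian

For $w=(\mu,\lambda)\in C^*\times D^*$, the Lagrangian of [10] is
$$L(x;w,y):=\langle\mu,f(x,y)\rangle-\langle\lambda,g(x,y)\rangle=-\langle w,A_x(y)\rangle.$$
Given $w^*\in Q^*$, the pair $(w^*,x)$ is a *saddle point* if $L(x;w,x)\le L(x;w^*,x)\le L(x;w^*,y)$ for all $w\in Q^*$ and $y\in X$. Equivalently,
$$\langle w^*,A_x(y)\rangle\le\langle w^*,A_x(x)\rangle\le\langle w,A_x(x)\rangle,\qquad\forall w\in Q^*,\ \forall y\in X. \tag{5}$$

**Theorem 3.1.** *Let $x\in X$ satisfy $f(x,x)=0$, (H), and either (R1) or (R2). Then $x$ solves $VQEP$ iff $(w^*,x)$ is a saddle point for some nonzero $w^*\in C^*\times D^*$.*

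*Proof.* Since $f(x,x)=0$, the condition $x\in K^0$ means $A_x(x)\in Q$. By Theorem 2.1 and (4), $x$ is a solution iff $A_x(x)\in Q$ and there is a multiplier at $x$.

If $A_x(x)\in Q$ and $w^*$ is a multiplier, then the middle term of (5) is both nonnegative and nonpositive. It is therefore zero, and (5) follows.

Conversely, let (5) hold with $w^*\in Q^*\setminus\{0\}$. Taking $w=0$ shows that $w^*$ is a multiplier. Taking $w=w^*+w'$ shows that $\langle w',A_x(x)\rangle\ge0$ for every $w'\in Q^*$. Hence $A_x(x)\in Q$, by Lemma 2.1 i). □

In view of the discussion of (2), this contains both cases of [10, Theorem 3.1]. The Kuhn–Tucker form [10, Theorem 3.2] follows at once.

**Corollary 3.1.** *In addition to the hypotheses of Theorem 3.1, let $f(x,\cdot)$ and $g(x,\cdot)$ be differentiable at $x$. Then $x$ solves $VQEP$ iff there is a nonzero $w^*=(\mu^*,\lambda^*)\in C^*\times D^*$ such that*
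$$\nabla_yL(x;w^*,x)=0,\qquad\langle\lambda^*,g(x,x)\rangle=0,\qquad g(x,x)\in D.$$

*Proof.* By (H), $L(x;w^*,\cdot)$ is convex, so the first inequality in (5) is equivalent to the first condition. The second inequality in (5) is equivalent to the other two conditions, as one sees by taking $w=0$ and $w=w^*+w'$ as above. □

## 4 The gap function

A function $\phi:K^0\to\mathbb R\cup\{+\infty\}$ is a *gap function* for $VQEP$ if it is nonnegative and its zeros are exactly the solutions. Fix any norm on $\mathbb R^n$ and let $S$ be the set of unit vectors in $Q^*$. Following [10], put
$$\psi(x):=\min_{w\in S}\ \sup_{y\in X}\ \langle w,A_x(y)\rangle,\qquad\Omega:=\{x\in K^0:\psi(x)=0\}.$$
The set $S$ is compact, and it is nonempty by Lemma 2.1 ii), since $Q\ne\mathbb R^n$. The supremum is lower semicontinuous in $w$, so the minimum is attained.

**Theorem 4.1.** *Suppose that $int\,C\ne\emptyset$ and that $f(x,x)=0$ for all $x\in K^0$. Then $\psi\ge0$ on $K^0$, and:*

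*1. every solution of $VQEP$ at which (H) holds belongs to $\Omega$;*

*2. every point of $\Omega$ at which (R1) or (R2) holds solves $VQEP$.*

*In particular, if (H) holds at every solution and (R1) or (R2) holds at every point of $\Omega$, then $\psi$ is a gap function for $VQEP$.*

*Proof.* Let $x\in K^0$. Then $A_x(x)\in Q$, and the choice $y=x$ gives $\psi(x)\ge0$. Hence $\psi(x)=0$ iff $S$ contains a multiplier at $x$. Multipliers can be normalized, so (4) yields
$$\psi(x)=0\iff T(x)\neq\mathbb R^n.$$
Statements 1 and 2 are now the contrapositives of the two parts of Theorem 2.1. □

The choices $f(x,y)=F(x)(y-x)$ and $f(x,y)=F(y)(y-x)$ give, under the same hypotheses, the corresponding results for Stampacchia and Minty vector quasi-variational inequalities.

**Remark 4.1.** The statement of [10, Theorem 4.1] requires (H) only at the points of $\Omega$. Its proof, however, applies (H) at a solution before that solution is known to lie in $\Omega$. Example 4.1 shows that the statement is false as printed.

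Theorem 4.1 gives the exact repair: *under the printed hypotheses, $\psi$ is a gap function iff (H) holds at every solution.* Sufficiency is Theorem 4.1. For necessity, if $\psi$ is a gap function, then every solution lies in $\Omega$, where (H) is assumed. Thus Theorem 4.1 covers every instance of the printed theorem in which its conclusion is true. This includes the case in which (H) holds throughout $K^0$.

**Example 4.1.** Let $X=\mathbb R$, $p=m=1$, $D=\mathbb R_+$, and let $C$ be either $[0,+\infty)$ or $(0,+\infty)$. Take
$$f(x,y):=\sin^3y-\sin^3x,\qquad g(x,y):=\sin y.$$
Then $K^0=\{x:\sin x\ge0\}$, and $x=0$ solves $VQEP$. For $x\in K^0$ and $w=(\mu,\lambda)\in S$,
$$\sup_{y\in\mathbb R}\ \langle w,A_x(y)\rangle=\mu\sin^3x+\max_{|t|\le1}\,(\lambda t-\mu t^3)>0,$$
because a nonzero odd polynomial takes a positive value on $[-1,1]$. Since the minimum over $S$ is attained, $\psi>0$ on $K^0$, and $\Omega=\emptyset$.

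All the hypotheses of [10, Theorem 4.1] are therefore satisfied, those concerning $\Omega$ vacuously. This holds in its first case when $C=[0,+\infty)$, and in its second when $C=(0,+\infty)$. Yet $\psi$ does not vanish at the solution $x=0$.

For gap functions in the scalar case, see [9].

## References

[1] Castellani, M., Mastroeni, G. and Pappalardo, M. (1996) On regularity for generalized systems and applications, in *Nonlinear Optimization and Applications*, G. Di Pillo and F. Giannessi (eds.), Plenum Press, New York, pp. 13–26.

[2] Fan, K., Glicksberg, I. and Hoffman, A.J. (1957) Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society*, Vol. 8, pp. 617–622.

[3] Flores-Bazán, F., Hadjisavvas, N. and Vera, C. (2007) An optimal alternative theorem and applications to mathematical programming, *Journal of Global Optimization*, Vol. 37, pp. 229–243.

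[4] Giannessi, F. (1984) Theorems of the alternative and optimality conditions, *Journal of Optimization Theory and Applications*, Vol. 42, pp. 331–365.

[5] Giannessi, F. (1995) Separation of sets and gap functions for quasi-variational inequalities, in *Variational Inequalities and Network Equilibrium Problems*, F. Giannessi and A. Maugeri (eds.), Plenum Press, New York, pp. 101–121.

[6] Guu, S.-M. and Li, J. (2014) Vector quasi-equilibrium problems: separation, saddle points and error bounds for the solution set, *Journal of Global Optimization*, Vol. 58, pp. 751–767.

[7] Li, J. and Mastroeni, G. (2026) New separation theorems between convex sets in groups and applications, arXiv:2611.39590.

[8] Maeda, T. (1994) Constraint qualifications in multiobjective optimization problems: differentiable case, *Journal of Optimization Theory and Applications*, Vol. 80, pp. 483–500.

[9] Mastroeni, G. (2003) Gap functions for equilibrium problems, *Journal of Global Optimization*, Vol. 27, pp. 411–426.

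[10] Mastroeni, G., Panicucci, B., Passacantando, M. and Yao, J.-C. (2009) A separation approach to vector quasi-equilibrium problems: saddle point and gap function, *Taiwanese Journal of Mathematics*, Vol. 13, pp. 657–673.

[11] Pellegrini, L. (2011) On generalized constrained optimization and separation theorems, *Taiwanese Journal of Mathematics*, Vol. 15, pp. 659–671.

[12] Robinson, S.M. (1976) Regularity and stability for convex multivalued functions, *Mathematics of Operations Research*, Vol. 1, pp. 130–143.

[13] Rockafellar, R.T. (1970) *Convex Analysis*, Princeton University Press, Princeton.

[14] Zowe, J. and Kurcyusz, S. (1979) Regularity and stability for the mathematical programming problem in Banach spaces, *Applied Mathematics and Optimization*, Vol. 5, pp. 49–62.
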